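# Which High Sensitivity Functions Can Differential Privacy Overfit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function selected from an i.i.d. sample by a differentially private algorithm generalizes if its sensitivity is low, or if it is extremely well concentrated. Nissim and Stemmer [NS17] showed that some such condition is needed, by exhibiting a concentrated function of high sensitivity that a private algorithm can overfit.

We determine which functions can be overfit. Up to constant factors in the privacy parameters, an $(\varepsilon,\delta)$-differentially private algorithm can overfit a copy of $f$ with constant probability exactly when the bad event of $f$ is dense in some set of databases whose boundary is at most an $\varepsilon$ fraction of its measure. Here the boundary is detected by sampling $\varepsilon/\delta$ random neighbors. The constants do not depend on the sample size, the domain, or the distribution.

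For pure differential privacy we also characterize small overfitting probabilities. In addition, we show that a selection rule that is unaffected by all single-row changes with probability $1-\tau$ can be made $\varepsilon$-differentially private with error $5\tau/\varepsilon$. The main tool comes from additive combinatorics.

## 1 Introduction

Differential privacy [DMNS06] is a standard tool for keeping adaptive data analysis statistically valid. Suppose that an algorithm receives a database $S$ of $n$ i.i.d. rows from a distribution $\mathcal D$ and selects a function $f:X^n\to\mathbb R$. It *overfits* if $f(S)$ is far from $f(\mathcal D^n)=\mathbb E_{S'\sim\mathcal D^n}[f(S')]$. Privacy prevents this when no single row has much effect on $f$.

**Theorem 1.1** ([DFH+15a, BNS+16], informal). *Let $\mathcal A$ be an $(\varepsilon,\delta)$-differentially private algorithm that outputs functions of sensitivity $\lambda$, and let $n\gtrsim\varepsilon^{-2}\log(\varepsilon/\delta)$. Then $f\leftarrow\mathcal A(S)$ satisfies $|f(S)-f(\mathcal D^n)|=O(\varepsilon\lambda n)$, except with probability $\delta/\varepsilon$.*

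Steinke and Ullman [SU17] used this connection to reprove classical tail bounds, and Nissim and Stemmer [NS17] extended the method to fixed functions of high sensitivity. They also showed that adaptive selection is unsafe for such functions. Their algorithm `BadIndex` is offered many copies of one concentrated function, a threshold of a column sum, and privately finds a copy that takes an atypical value on the sample.

High sensitivity alone does not explain this example. The indicator of a Hamming code and the indicator of a threshold can have the same sensitivity and comparable probability, yet only the threshold can be overfit (Section 4.1). This leads to the question we study: *what property of a function decides whether a private algorithm can overfit it?*

### 1.1 Differential Privacy, Max-Information, and Expansion

Besides low sensitivity, the main known sufficient condition for generalization is very strong concentration. The max-information bound of Dwork et al. [DFH+15b] protects bad events whose probability is much smaller than $e^{-O(\varepsilon^2n)}$. Rogers et al. [RRST16] extended it to sufficiently small $\delta>0$.

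Other work varies the requirement on the *algorithm*. Typical stability [BF16] protects all concentrated functions, and Ligett and Shenfeld [LS19] give a stability notion that is necessary and sufficient for linear queries. We keep differential privacy and ask for a necessary and sufficient condition on the *function*. To our knowledge, none was known.

Like Jung et al. [JLN+20], we work with the posterior distribution of the sample given the output. Our condition is isoperimetric. A different isoperimetric condition was recently used to describe the sample complexity of private learning [NG27].

The difficult direction is the construction of attacks. A private likelihood can decay only gradually, so it puts weight at all distances from a set, while our condition controls only distance one. We close this gap using Petridis's proof [Pet12] of Plünnecke's inequality [Plü70], applied to a random set of translations. The resulting estimate resembles the volume bounds for neighborhoods behind Buser's inequality [Bus82]. Salez, Tikhomirov and Youssef [STY22] also regularize functions so that neighboring values have a bounded ratio. Their ratio depends on the smallest transition probability, whereas we need a prescribed ratio $e^\varepsilon$ close to $1$.

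### 1.2 Our Results

**Notation.** The domain $X$ is finite and $\mathcal D$ has positive rational probabilities. No bound depends on $|X|$ or on these probabilities. We write $\mu=\mathcal D^n$. Once an accuracy $\alpha$ is fixed, a function matters only through its *bad event*
$$B=\{S:|f(S)-f(\mathcal D^n)|>\alpha\},$$
so we state our results for events.

A *random neighbor* of $S$ is the database $S^{(i\leftarrow z)}$ obtained by replacing a uniformly random row $i$ with a fresh $z\sim\mathcal D$. For $m\in\{1,2,\dots,\infty\}$, the *$m$-boundary* of $A\subseteq X^n$ is
$$
\partial_m(A)=\Pr_{S\sim\mu}\big[S\notin A,\text{ and at least one of $m$ independent random neighbors of $S$ is in }A\big].
$$
Thus $\partial_1$ is the normalized edge boundary, and $\partial_\infty$ is the outer vertex boundary. Our criterion is the largest density of $B$ in a set with a small boundary:
$$
\Phi_{m,\theta}(B)=\max\big\{\mu(B\mid A)\;:\;A\ne\emptyset,\ \ \partial_m(A)\le\theta\,\mu(A)\big\}.
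$$

**Theorem 1.2 (part 1).** *Let $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$ and $0<\eta<1$. Put $m=\lceil2\varepsilon/\delta\rceil$, with $m=\infty$ if $\delta=0$. If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private and outputs events from a family $\mathcal B$, then*
$$
\Pr_{S\sim\mu,\ B\leftarrow\mathcal A(S)}[S\in B]\;\le\;\max_{B\in\mathcal B}\Phi_{m,\,5\varepsilon/\eta}(B)+\eta .
$$

This bound has a converse for *every* event. As in [NS17], the attacker chooses among copies of one function. Fix $q\ge2$ and a map $\phi:\mathbb Z_q\to X$ that sends the uniform distribution to $\mathcal D$, and apply it row by row. (For uniform $\mathcal D$, a bijection will do.) A *relabeling* $\sigma$ of $\mathbb Z_q^n$ permutes the rows and applies a permutation of $\mathbb Z_q$ within each row. The corresponding *copy* of $f$ is $U\mapsto f(\phi(\sigma U))$. It has the same sensitivity and the same distribution as $f$.

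Define the *overfitting probability*
$$
\omega_{\varepsilon,\delta}(B)=\max_{\mathcal A}\ \Pr_{U,\ \sigma\leftarrow\mathcal A(U)}[\phi(\sigma U)\in B],
$$
where $U$ is uniform on $\mathbb Z_q^n$ and $\mathcal A$ ranges over $(\varepsilon,\delta)$-differentially private algorithms.

**Theorem 1.2 (part 2).** *With the same parameters, every event $B$ satisfies*
$$
\Phi_{m,\,\eta\varepsilon/2}(B)-\eta\;\le\;\omega_{\varepsilon,\delta}(B)\;\le\;\Phi_{m,\,5\varepsilon/\eta}(B)+\eta .
$$

Since $m$ depends only on the ratio $\varepsilon/\delta$, this determines the overfitting probability to any fixed additive accuracy, up to a constant rescaling of $(\varepsilon,\delta)$. There is no factor of $\log n$ or $\log(1/\delta)$. The parameter $\varepsilon$ sets the size of the boundary, and $\varepsilon/\delta$ sets the number of neighbors inspected.

For pure privacy we can also treat arbitrarily small probabilities. Let $N_r(Z)$ be the set of databases within Hamming distance $r$ of $Z$, and let
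$$
\pi_r(B)=\max_{\emptyset\ne Z\subseteq B}\frac{\mu(Z)}{\mu(N_r(Z))}.
$$

**Theorem 1.3.** *For every nonempty $B$, every $\varepsilon>0$ and every integer $r\ge1$,*
$$
\pi_r(B)-e^{-\varepsilon r}\;\le\;\omega_{\varepsilon,0}(B)\;\le\;e^{\varepsilon r}\,\pi_r(B).
$$

The upper bound is a single application of group privacy. The lower bound shows that this argument is essentially always available. Indeed, if $\omega_{\varepsilon,0}(B)\le\gamma<1$, then $r=\lceil\ln(1/\gamma)/\varepsilon\rceil$ gives $\pi_r(B)\le2\gamma$. Group privacy then proves $\omega_{\varepsilon/2,0}(B)\le2e^{\varepsilon/2}\sqrt\gamma$.

Our last main result applies to selection from an arbitrary class, which need not contain copies of its members. For a rule $h:X^n\to Y$ with $Y$ finite, define its *instability*
$$
\tau(h)=\Pr_{S\sim\mu}[\,h(S')\ne h(S)\text{ for some neighbor $S'$ of $S$}\,].
$$

**Theorem 1.4.** *Let $0<\varepsilon\le1$.*

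1. *For every rule $h$ there is an $(\varepsilon,0)$-differentially private $\mathcal A$ with $\Pr_{S\sim\mu}[\mathcal A(S)\ne h(S)]\le5\tau(h)/\varepsilon$.*
2. *Every $(\varepsilon,0)$-differentially private algorithm with range $Y$ is a mixture of deterministic rules whose average instability is at most $2\varepsilon$.*
3. *The least error with which an $(\varepsilon,0)$-differentially private algorithm computes $h$ on $S\sim\mu$ lies between $R/14$ and $5R$, where*
$$R=\min_{g:X^n\to Y}\Big\{\Pr_{S\sim\mu}[g(S)\ne h(S)]+\frac{\tau(g)}{\varepsilon}\Big\}.$$

Propose-test-release [DL09] and smooth sensitivity [NRS07] need good behavior throughout a ball of radius at least of order $1/\varepsilon$ around the sample. Item 1 needs it only at radius one.

Our algorithms are private on all inputs, but they may depend on $\mathcal D$, and we make no claim about their efficiency. We leave open an analogue of Theorem 1.3 for $\delta>0$.

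In Section 4 we work out examples. Following the approach of [SU17, NS17], we also use privacy to prove two inequalities whose statements do not mention it.

## 2 Preliminaries

### 2.1 Differential Privacy

Two databases are *neighbors* if they differ in exactly one row. We write $a_+=\max\{a,0\}$ and use the following standard form of the definition.

**Definition 2.1** ([DMNS06, DKM+06]). An algorithm $\mathcal A$ with finite range is *$(\varepsilon,\delta)$-differentially private* if all neighbors $S,S'$ satisfy
$$
\sum_y\big(\Pr[\mathcal A(S')=y]-e^\varepsilon\Pr[\mathcal A(S)=y]\big)_+\le\delta .
$$

### 2.2 Sumsets

Let $G=\mathbb Z_q^n$. We also write $\mu$ for the uniform measure on $G$. A set function $\Psi$ is *submodular* if
$$\Psi(W\cup Z)+\Psi(W\cap Z)\le\Psi(W)+\Psi(Z).$$
For every $V\subseteq G$, the function $Z\mapsto\mu(Z+V)$ is submodular and translation invariant. Both properties are preserved by taking nonnegative combinations and by subtracting a multiple of $\mu(Z)$.

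The next lemma is Petridis's argument in submodular form.

**Lemma 2.2** ([Pet12]). *Let $\Psi$ be submodular and translation invariant. Suppose that $\Psi(Z)\le\Psi(Z')$ for all $Z'\subseteq Z$. Then for every $W\subseteq G$ and $c\in G$,*
$$\Psi(W\cup(Z+c))\le\Psi(W).$$

*Proof.* The set $W\cap(Z+c)$ is a translate of a subset of $Z$, so $\Psi(W\cap(Z+c))\ge\Psi(Z+c)$. Now apply submodularity to $W$ and $Z+c$. ∎

### 2.3 Entropy

Only Section 4.3 uses the following modified logarithmic Sobolev inequality.

**Theorem 2.3** (see [BLM13, Chapters 4 and 6]). *For a product measure and a positive function $F$,*
$$
\mathbb E\Big[F\ln\frac{F}{\mathbb EF}\Big]\le\frac12\sum_{i=1}^n\mathbb E\Big[\big(F(S)-F(S^{(i\leftarrow z)})\big)\ln\frac{F(S)}{F(S^{(i\leftarrow z)})}\Big].
$$

## 3 Overfitting via Sets with Small Boundary

The proof of Theorem 1.2 has two steps.

1. We slice the likelihoods of a private algorithm into level sets, and show that most of the mass lies on level sets with a small boundary.
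2. We show that the indicator of any set with a small boundary is close to the likelihood of a private algorithm.

### 3.1 Definitions

**Definition 3.1.** The *privacy defect* of $F:X^n\to[0,\infty)$ is
$$
H_\varepsilon(F)=\mathbb E\big[(F(S')-e^\varepsilon F(S))_+\big],
$$
where $S\sim\mu$ and $S'$ is a random neighbor of $S$. We call $F$ a *density* if $\mathbb EF=1$.

Since $\mathcal D$ has full support, $H_\varepsilon(F)=0$ means that $F(S')\le e^\varepsilon F(S)$ for all neighbors.

The *lift* of $A\subseteq X^n$ is $\tilde A=\phi^{-1}(A)\subseteq G$. Lifting preserves the measure of a set, its $m$-boundaries, and the measures of its neighborhoods. Our first claim lets us carry out constructions in $G$ and then return to $X^n$.

**Claim 3.2.** *Given $\tilde F:G\to[0,\infty)$, let $F(S)=\mathbb E[\tilde F(U)\mid\phi(U)=S]$. Then $H_\varepsilon(F)\le H_\varepsilon(\tilde F)$. For every $A\subseteq X^n$ we have $\mathbb E[F\mathbf 1_A]=\mathbb E[\tilde F\mathbf 1_{\tilde A}]$ and $\|F-\mathbf 1_A\|_1\le\|\tilde F-\mathbf 1_{\tilde A}\|_1$.*

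The second claim translates between algorithms and densities.

**Claim 3.3.**

1. *If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private, then its likelihoods $F_y(S)=\Pr[\mathcal A(S)=y]$ satisfy $\sum_y\mathbb EF_y=1$ and $\sum_yH_\varepsilon(F_y)\le\delta$.*
2. *For every $B$ there is a density $F$ with $H_\varepsilon(F)\le\delta$ and $\mathbb E[F\mathbf 1_B]=\omega_{\varepsilon,\delta}(B)$.*
3. *Every density $F$ with $H_\varepsilon(F)\le\delta/2$ satisfies $\mathbb E[F\mathbf 1_B]\le\omega_{\varepsilon,\delta}(B)$.*

Both claims are proved in Appendix A.

### 3.2 From Private Algorithms to Sets

**Lemma 3.4 (Level Set Bound).** *For every $F\ge0$, every event $B$, and every $\theta>0$,*
$$
\mathbb E[F\mathbf 1_B]\le\Phi_{m,\theta}(B)\,\mathbb EF+\frac{(e^\varepsilon-1)\,\mathbb EF+m\,H_\varepsilon(F)}{\theta},
$$
*with the convention $\infty\cdot0=0$.*

*Proof.* Every set $A$ satisfies
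$$
\mu(A\cap B)\le\Phi_{m,\theta}(B)\,\mu(A)+\partial_m(A)/\theta. \tag{1}
$$
If $\partial_m(A)\le\theta\mu(A)$ then the first term suffices, and otherwise the second does.

Let $S_0=S$, and let $S_1,\dots,S_m$ be independent random neighbors of $S$. The level sets $A_t=\{F>t\}$ satisfy
$$
\int_0^\infty\partial_m(A_t)\,dt=\mathbb E\Big[\max_{0\le \ell\le m}F(S_\ell)-F(S)\Big]\le(e^\varepsilon-1)\,\mathbb EF+mH_\varepsilon(F),
$$
because $\max_\ell F(S_\ell)\le e^\varepsilon F(S)+\sum_{\ell\ge1}(F(S_\ell)-e^\varepsilon F(S))_+$. Apply (1) to $A_t$ and integrate over $t$. ∎

*Proof of the upper bounds in Theorem 1.2.* We have $e^\varepsilon-1\le2\varepsilon$ and $m\delta\le3\varepsilon$. Take $\theta=5\varepsilon/\eta$. For part 1, sum Lemma 3.4 over the outputs of $\mathcal A$, using Claim 3.3(1). For part 2, apply it to the density from Claim 3.3(2). ∎

### 3.3 From Sets to Private Algorithms

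Given a set $A$ with a small boundary, the exponential mechanism [MT07] suggests the likelihood $e^{-\varepsilon\,\mathrm{dist}(S,A)}$. This can fail. On the uniform cube, let $A$ be the union of a majority event and a covering code of radius two and measure $O(1/n^2)$. Then $\partial_\infty(A)=O(1/\sqrt n)$, but $N_2(A)$ is the whole cube, so the suggested likelihood is almost constant.

We therefore first discard a small part of $A$, chosen so that the remainder grows slowly at every distance.

**Lemma 3.5 (Approximation by a Private Likelihood).** *Let $A\subseteq X^n$, $m\in\{1,2,\dots,\infty\}$ and $\varepsilon>0$, and put $\kappa=(e^\varepsilon-1)/2$. There is a function $F:X^n\to[0,1]$ such that*
$$
\|F-\mathbf 1_A\|_1\le\frac{\partial_m(A)}{\kappa}
\qquad\text{and}\qquad
H_\varepsilon(F)\le\frac{\kappa}{m}\,\mathbb EF .
$$

*Proof.* By Claim 3.2 we may work in $G$. A *random move* is a vector $v\in G$ that has a uniform element of $\mathbb Z_q$ in a uniformly random row, and zeros elsewhere. Let $V=\{0,v_1,\dots,v_m\}$, where the $v_\ell$ are independent random moves. For $m=\infty$, let $V$ be the set of all moves.

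For fixed $x$, the points $x-v_\ell$ are independent random neighbors of $x$. Hence every $W\subseteq G$ satisfies
$$
\partial_m(W)=\mathbb E_V[\mu(W+V)]-\mu(W). \tag{2}
$$
It follows that $\Psi(W)=\partial_m(W)-\kappa\mu(W)$ is submodular and translation invariant.

*Pruning.* Let $Z$ minimize $\Psi$ over all subsets of $A$, including the empty set. Then $\Psi(Z)\le0$. The inequality $\Psi(Z)\le\Psi(A)$ reads
$$
\kappa\,\mu(A\setminus Z)+\partial_m(Z)\le\partial_m(A). \tag{3}
$$

*Growth.* Let $V_1,V_2,\dots$ be independent copies of $V$. Put $Z_0=Z$ and $Z_{j+1}=Z_j+V_{j+1}$, and write
$$
a_j=\mathbb E[\mu(Z_j)],\qquad b_j=\mathbb E[\partial_m(Z_j)] .
$$
By (2) and independence, $a_{j+1}-a_j=b_j$.

For every outcome of the $V_j$, the set $Z_{j+1}$ is the union of $Z_j$ with finitely many translates of $Z$. Lemma 2.2 therefore gives $\Psi(Z_{j+1})\le\Psi(Z_j)\le0$. Taking expectations,
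$$b_{j+1}-\kappa a_{j+1}\le b_j-\kappa a_j\le0 .$$
The first inequality says that $b_{j+1}\le(1+\kappa)b_j$. Thus
$$
b_j\le(1+\kappa)^j\,\partial_m(Z)\qquad\text{and}\qquad b_j\le\kappa a_j. \tag{4}
$$

*The function.* Let $w_j=(1-e^{-\varepsilon})e^{-\varepsilon j}$, and define
$$
F(x)=\sum_{j\ge0}w_j\Pr[x\in Z_j].
$$
The weights sum to one, so $\mathbf 1_Z\le F\le1$. By (4) and $e^\varepsilon=1+2\kappa$,
$$
\|F-\mathbf 1_Z\|_1=\sum_{j\ge0}e^{-\varepsilon(j+1)}b_j\le\frac{\partial_m(Z)}{e^\varepsilon-1-\kappa}=\frac{\partial_m(Z)}{\kappa}.
$$
Adding $\mu(A\setminus Z)$ and using (3) gives the first assertion.

*The defect.* Let $v$ be a fresh random move. Since $e^\varepsilon w_{j+1}=w_j$, for each fixed $v$ we have
$$
F(x-v)-e^\varepsilon F(x)\le\sum_{j\ge0}w_j\big(\Pr[x\in Z_j+v]-\Pr[x\in Z_{j+1}]\big).
$$
Consequently,
$$
H_\varepsilon(F)\le\sum_{j\ge0}w_j\,\mathbb E\big[\mu\big((Z_j+v)\setminus Z_{j+1}\big)\big]. \tag{5}
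$$
If $m=\infty$, every term is zero. Otherwise, condition on $Z_j$, fix $x\notin Z_j$, and let $p=\Pr_v[x-v\in Z_j]$. The probability that $x\in(Z_j+v)\setminus Z_{j+1}$ is
$$
p(1-p)^m\le\frac{1-(1-p)^m}{m}.
$$
The numerator on the right is the probability that $x\in Z_{j+1}$. So the $j$th expectation in (5) is at most $b_j/m$, which is at most $\kappa a_j/m$ by (4). Since $\sum_jw_ja_j=\mathbb EF$, the second assertion follows. ∎

*Proof of the lower bound in Theorem 1.2.* For $\varepsilon\le1$ we have $\varepsilon/2\le\kappa\le\varepsilon$. Let $A$ attain $\Phi_{m,\eta\varepsilon/2}(B)$, and take $F$ from Lemma 3.5. Then $\|F-\mathbf 1_A\|_1\le\eta\mu(A)$, and in particular $\mathbb EF>0$. The density $F/\mathbb EF$ has defect at most $\varepsilon/m\le\delta/2$. Moreover,
$$
\Big\|\frac F{\mathbb EF}-\frac{\mathbf 1_A}{\mu(A)}\Big\|_1\le\frac{|\mathbb EF-\mu(A)|+\|F-\mathbf 1_A\|_1}{\mu(A)}\le2\eta .
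$$
This density therefore gives $B$ probability at least $\mu(B\mid A)-\eta$. Claim 3.3(3) completes the proof. ∎

### 3.4 Small Overfitting Probabilities

*Proof of Theorem 1.3.* Let $F$ be a density with $H_\varepsilon(F)=0$. Then $N_r(\{F>t\})\subseteq\{F>e^{-\varepsilon r}t\}$, and so
$$
\mathbb E[F\mathbf 1_B]=\int_0^\infty\mu(B\cap\{F>t\})\,dt\le\pi_r(B)\int_0^\infty\mu(F>e^{-\varepsilon r}t)\,dt=e^{\varepsilon r}\pi_r(B).
$$
With Claim 3.3(2), this proves the upper bound.

For the lower bound, let $Z\subseteq\tilde B$ attain $\pi:=\pi_r(\tilde B)\ge\pi_r(B)$. We may assume that $\pi>e^{-\varepsilon r}$. In $G$, the neighborhood $N_r(W)$ is the sum of $W$ and a Hamming ball. Hence
$$\Psi(W)=\pi\,\mu(N_r(W))-\mu(W)$$
is submodular and translation invariant. It vanishes at $Z$ and is nonnegative on subsets of $Z$.

By Lemma 2.2, $\Psi(N_j(Z))\le0$ for every $j$. This yields Plünnecke's inequality $\mu(N_{jr}(Z))\le\pi^{-j}\mu(Z)$. The function $F(x)=e^{-\varepsilon\,\mathrm{dist}(x,Z)}$ has zero defect, equals $1$ on $Z$, and satisfies
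$$
\mathbb EF\le\sum_{j\ge0}e^{-\varepsilon rj}\,\mu(N_{(j+1)r}(Z))\le\frac{\mu(Z)}{\pi-e^{-\varepsilon r}} .
$$
Apply Claims 3.2 and 3.3(3) to $F/\mathbb EF$. ∎

**Remark.** For $\delta=0$, our attacks can also be run in the exact setting of `BadIndex`, at the cost of a factor of two in $\varepsilon$. Let the database have $d$ independent columns, each distributed as $\mu$, and let $F$ be a density with $H_{\varepsilon/2}(F)=0$. Select a column with probability proportional to its $F$-value. This is an $\varepsilon$-differentially private exponential mechanism. By the law of large numbers, the density of the selected column tends to $F$ as $d\to\infty$.

## 4 Applications

We first illustrate the criterion on the cube. We then use the attacks of Section 3 to prove isoperimetric inequalities.

### 4.1 Example: Thresholds, Windows, and Codes

Let $\mu$ be uniform on $\{0,1\}^n$. Write $|S|$ for the number of ones, and $P(k)=\Pr[|S|=k]$.

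*Thresholds.* Let $B=\{|S|\ge k\}$, where $k=n/2+t$ and $\sqrt n\le t\le n/8$. Its vertex boundary has measure $P(k-1)$. For $k-1\le j\le k+n/t$ we have
$$\frac{P(j+1)}{P(j)}=\frac{n-j}{j+1}=e^{-O(t/n)}.$$
Hence $\partial_\infty(B)=O(t/n)\,\mu(B)$. Taking $A=B$, we see that $B$ can be overfit with constant probability at $\varepsilon=O(t/n)$, provided this is at most one. With $t=\Theta(\sqrt{n\ln(1/\beta)})$, which makes $\mu(B)\le\beta$, we recover the parameters of [NS17].

*Windows.* Let $n$ be even, let $t\ge1$ be an integer, and let $B=\{\,\big||S|-n/2\big|\le t\,\}$. Each of its $2t+1$ layers is at least as heavy as either boundary layer, so $\partial_\infty(B)\le\mu(B)/t$. Thus $B$ can be overfit at $\varepsilon=O(1/t)$. When $t\ll\sqrt n$, this event is rare under *every* product distribution with marginals in $[1/4,3/4]$. Robustness to small changes in the distribution of each row is therefore not sufficient for generalization.

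*Codes.* Let $B$ be a Hamming code, so that $\mu(B)=1/(n+1)$. Every database has at most one neighbor in $B$. Counting the edges at $A\cap B$ gives
$$\mu(A\cap B)\le\mu(A)/n+2\partial_1(A).$$
Since $\partial_1\le\partial_m$, we get $\Phi_{m,\theta}(B)\le1/n+2\theta$. Therefore $\omega_{\varepsilon,\delta}(B)\le1/n+O(\sqrt\varepsilon)$ for all $\delta\le\varepsilon\le1$. For $\delta=0$, Theorem 1.3 gives the bound $e^\varepsilon/(n+1)$. In contrast, a threshold of comparable probability is overfit already at $\varepsilon=O(\sqrt{\log n/n})$.

### 4.2 Example: Events with Few Pivotal Rows

Row $i$ is *pivotal* at $S\in B$ if some replacement of that row takes $S$ out of $B$. If membership in $B$ can always be certified by $w$ rows, then at most $w$ rows are pivotal. An example is the event that the rows contain an increasing subsequence of length $w$.

The following generalization bound depends on neither $n$ nor the sensitivity. Its proof is a differential inequality in the style of the Margulis–Russo formula.

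**Theorem 4.1.** *Suppose that every $S\in B$ has at most $w$ pivotal rows. Then $\omega_{\varepsilon,0}(B)\le e^{\varepsilon w}\mu(B)$. Likewise, an $(\varepsilon,0)$-differentially private algorithm that selects among such events, each of measure at most $\beta$, overfits with probability at most $e^{\varepsilon w}\beta$.*

*Proof.* By Claim 3.3, it suffices to show that $\mathbb E[F\mathbf 1_B]\le e^{\varepsilon w}\mu(B)\,\mathbb EF$ for every positive $F$ with $H_\varepsilon(F)=0$.

Let $E_i$ denote averaging over row $i$. For $s\in[0,1]$ put
$$T_i=s\,\mathrm{Id}+(1-s)E_i,\qquad F_s=\Big(\prod_iT_i\Big)F,\qquad G_i=\Big(\prod_{j\ne i}T_j\Big)F .$$
Then $F_s=sG_i+(1-s)E_iG_i$ and $\frac{d}{ds}F_s=\sum_i(G_i-E_iG_i)$. The operators are positive and commute, so $F\le e^\varepsilon E_iF$ implies $G_i\le e^\varepsilon E_iG_i$. As $u\mapsto u/(1+su)$ is increasing on $(-1,\infty)$, we obtain
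$$
G_i-E_iG_i\le c(s)F_s,\qquad\text{where } c(s)=\frac{e^\varepsilon-1}{1+s(e^\varepsilon-1)} .
$$

Let $B_i\subseteq B$ be the set on which row $i$ is pivotal. Membership in $B\setminus B_i$ does not depend on row $i$, so $G_i-E_iG_i$ integrates to zero there. Hence
$$
\frac d{ds}\mathbb E[F_s\mathbf 1_B]\le c(s)\sum_i\mathbb E[F_s\mathbf 1_{B_i}]\le w\,c(s)\,\mathbb E[F_s\mathbf 1_B].
$$
The result follows because $F_0=\mathbb EF$, $F_1=F$, and $\int_0^1c(s)\,ds=\varepsilon$. ∎

Since private algorithms cannot overfit a rare event of this kind, all of its subsets must expand.

**Corollary 4.2.** *For $B$ as in Theorem 4.1 with $0<\mu(B)<1$, every $Z\subseteq B$ and every $r\ge1$ satisfy*
$$\mu(N_r(Z))\ge\tfrac12\,\mu(B)^{-r/(r+w)}\,\mu(Z).$$

*Proof.* Theorems 1.3 and 4.1 give $\pi_r(B)\le e^{\varepsilon w}\mu(B)+e^{-\varepsilon r}$. Take $\varepsilon=\ln(1/\mu(B))/(r+w)$. ∎

### 4.3 Example: Edge Boundary versus Vertex Boundary

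Margulis [Mar74] and Talagrand [Tal93] gave lower bounds on the product of the edge boundary and the vertex boundary of a subset of the cube. The next inequality holds with the same constants for every $\mathcal D$, and the vertex boundary enters only through a logarithm. We are not aware of an earlier statement of it.

**Theorem 4.3.** *Let $0<\mu(A)<1$, and put $u=n\,\partial_1(A)/\mu(A)$ and $v=\partial_\infty(A)/\mu(A)$. Then*
$$
u\,\ln(1+4v)\ge\frac14\ln\frac1{4\mu(A)} .
$$

*Proof.* Lift to $G$ and let
$$\Psi(W)=\frac{n\,\partial_1(W)}{u}+\frac{\partial_\infty(W)}{v}-2\mu(W).$$
By (2), $\Psi$ is submodular and translation invariant. Since $\Psi(A)=\Psi(\emptyset)=0$, it has a nonempty minimizer $Z$ among the subsets of $A$. By Lemma 2.2, the sets $Z_j=N_j(Z)$ satisfy $\Psi(Z_j)\le0$. Therefore
$$
\mu(Z_{j+1})\le(1+2v)\mu(Z_j)\qquad\text{and}\qquad n\,\partial_1(Z_j)\le2u\,\mu(Z_j).
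$$

Set $e^\varepsilon=1+4v$ and $F=e^{-\varepsilon\,\mathrm{dist}(\cdot,Z)}=\sum_jw_j\mathbf 1_{Z_j}$, with $w_j$ as in Lemma 3.5. The growth bound gives $\mathbb EF\le2\mu(Z)$. So the distribution $\nu$ with density $F/\mathbb EF$ has $\nu(Z)\ge1/2$, and by data processing
$$
\mathrm{KL}(\nu\|\mu)\ge\nu(Z)\ln\frac1{\mu(Z)}-\ln2\ge\frac12\ln\frac1{4\mu(A)} .
$$
On the other hand, $\ln F$ has sensitivity at most $\varepsilon$. Theorem 2.3 then gives
$$
\mathbb EF\cdot\mathrm{KL}(\nu\|\mu)\le\varepsilon\sum_jw_j\,n\,\partial_1(Z_j)\le2u\varepsilon\,\mathbb EF .
$$
Comparing the two bounds proves the theorem. ∎

For example, let $A$ be the event that some row equals a given rare symbol. Then $u\le1$ and $v=1/\mu(A)-1$, so the inequality is tight up to a constant factor as $\mu(A)\to0$. A product bound of the form $uv=\Omega(\ln(1/\mu(A)))$ gives only a logarithmic lower bound on $v$ here.

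## 5 Privately Identifying a Function from an Arbitrary Class

We now prove Theorem 1.4. The converse direction uses correlated sampling by exponential clocks, as in [BNS13].

*Proof of item 1.* Let $A_y$ be the set of databases $S$ such that $h$ equals $y$ on $S$ and on all of its neighbors. Then $N_1(A_y)\subseteq h^{-1}(y)$, and so
$$
\sum_y\partial_\infty(A_y)\le\sum_y\mu\big(h^{-1}(y)\setminus A_y\big)=\tau(h).
$$
Apply Lemma 3.5 to each $A_y$, with parameters $\varepsilon/2$ and $m=\infty$. We obtain functions $F_y:X^n\to[0,1]$ with $H_{\varepsilon/2}(F_y)=0$ and
$$
\sum_y\|F_y-\mathbf 1_{h=y}\|_1\le\frac{4\tau(h)}\varepsilon+\tau(h)\le\frac{5\tau(h)}\varepsilon. \tag{6}
$$

If all the $F_y$ vanish, then the left side is $1$ and there is nothing to prove. Otherwise their sum is positive everywhere. Let $\mathcal A(S)$ output $y$ with probability $F_y(S)/\sum_{y'}F_{y'}(S)$. Changing one row changes the numerator and the denominator by a factor of at most $e^{\varepsilon/2}$ each, so $\mathcal A$ is $(\varepsilon,0)$-differentially private.

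Fix $S$, and put $a=F_{h(S)}(S)$ and $b=\sum_{y\ne h(S)}F_y(S)$. The error probability is $b/(a+b)$. This is at most $b$ if $a+b\ge1$, and at most $1-a$ otherwise. In both cases it is at most $(1-a)+b$, whose expectation is the left side of (6). ∎

*Proof of item 2.* Let $p_y(S)=\Pr[\mathcal A(S)=y]$, omitting outputs that never occur. Draw independent exponential variables $\xi_y$ of rate one, and define the random rule
$$g(S)=\arg\min_y\ \xi_y/p_y(S).$$
For every $S$, the value $g(S)$ is distributed as $\mathcal A(S)$.

Fix $S$ and write $p_y=p_y(S)$. If $e^{2\varepsilon}\xi_y/p_y<\xi_{y'}/p_{y'}$ for all $y'\ne y$, then by privacy $g$ equals $y$ on $S$ and on all of its neighbors. This event has probability
$$
\frac{p_y}{1+(e^{2\varepsilon}-1)(1-p_y)}\;\ge\;\max\big\{e^{-2\varepsilon}p_y,\ \ p_y-(e^{2\varepsilon}-1)p_y(1-p_y)\big\}.
$$
These events are disjoint for different $y$. Summing over $y$,
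$$
\Pr_\xi[\,g\text{ is not constant on }N_1(\{S\})\,]\le\min\Big\{2\varepsilon,\ (e^{2\varepsilon}-1)\Big(1-\sum_yp_y^2\Big)\Big\}. \tag{7}
$$
Averaging the first bound over $S$ gives $\mathbb E[\tau(g)]\le2\varepsilon$. ∎

*Proof of item 3.* For the upper bound, apply item 1 to the minimizer $g$.

For the lower bound, let $\mathcal A$ compute $h$ with error $\gamma$, and let $g$ be the random rule above. The expected disagreement between $g$ and $h$ is $\gamma$. We have $1-\sum_yp_y^2\le2(1-p_{h(S)})$ and $e^{2\varepsilon}-1\le6.5\varepsilon$. So the second bound in (7) gives $\mathbb E[\tau(g)]\le13\varepsilon\gamma$. Hence $R\le14\gamma$. ∎

Now take $Y$ to be any family of bad events, and let $0<\eta<1$. If a rule of instability at most $\eta\varepsilon/5$ overfits with probability $p$, then item 1 gives an $\varepsilon$-differentially private algorithm that overfits with probability at least $p-\eta$. Conversely, if an $\varepsilon$-differentially private algorithm overfits with probability $p$, then item 2 and Markov's inequality give a rule of instability at most $2\varepsilon/\eta$ that overfits with probability at least $p-\eta$.

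### 5.1 The Role of Independence

Item 3 implies that lowering the privacy parameter from $\varepsilon\le1$ to $\varepsilon'$ multiplies the optimal error for any rule by at most $70\varepsilon/\varepsilon'$.

Items 1 and 3 cannot be extended to arbitrary distributions on databases. Let $S$ be uniform on $\{000,111\}$, and let $h$ be the majority function. Its instability is zero. By group privacy, however, every $(\varepsilon,0)$-differentially private algorithm errs with probability at least $1/(1+e^{3\varepsilon})$.

## Appendix A: Algorithms and Densities – Missing Details

*Proof of Claim 3.2.* The identity for $\mathbb E[F\mathbf 1_A]$ and the $L_1$ inequality are standard properties of conditional expectation.

For the defect, let $U'=U^{(i\leftarrow a)}$ be a random neighbor of a uniform $U\in G$. Condition on $i$, on $S=\phi(U)$, and on $z=\phi(a)$. Then $U$ is uniform on $\phi^{-1}(S)$, and $U'$ is uniform on $\phi^{-1}(S^{(i\leftarrow z)})$. So the conditional expectation of $\tilde F(U')-e^\varepsilon\tilde F(U)$ is $F(S^{(i\leftarrow z)})-e^\varepsilon F(S)$. Jensen's inequality gives $H_\varepsilon(F)\le H_\varepsilon(\tilde F)$. ∎

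*Proof of Claim 3.3.* Item 1 follows by averaging Definition 2.1 over $S$ and a random neighbor.

For item 2, take an optimal algorithm, which exists by compactness, and let $F_\sigma$ be its likelihoods on $G$. The density of $\sigma U$ is
$$\tilde F=\sum_\sigma F_\sigma\circ\sigma^{-1}.$$
The defect is subadditive and invariant under relabelings. By item 1, $H_\varepsilon(\tilde F)\le\sum_\sigma H_\varepsilon(F_\sigma)\le\delta$. Now apply Claim 3.2.

For item 3, let $\Gamma$ be the group of relabelings and let $\tilde F=F\circ\phi$. On input $U$, output $\sigma\in\Gamma$ with probability $\tilde F(\sigma U)/|\Gamma|$. Since $\Gamma$ acts transitively on $G$, these probabilities sum to one and $\sigma U$ has density $\tilde F$. The algorithm therefore succeeds with probability $\mathbb E[F\mathbf 1_B]$.

The group $\Gamma$ also acts transitively on ordered pairs of neighbors. In $G$, a random neighbor differs from the original database with probability $(q-1)/q$, and it contributes nothing to the defect otherwise. Hence, for *every* pair of neighbors $U,U'$,
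$$
\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\big(\tilde F(\sigma U')-e^\varepsilon\tilde F(\sigma U)\big)_+=\frac q{q-1}\,H_\varepsilon(F)\le\delta .
$$
So the algorithm is $(\varepsilon,\delta)$-differentially private. ∎
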